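\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Limit of the 80/20 Rule for Top-$k$ Personalized PageRank on Graphs of Bounded Out-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of the top-$k$ Personalized PageRank nodes can be found quickly when nothing is assumed about the gaps between PageRank values. For weighted directed graphs with loops allowed, damping factor $c$, out-degree at most $d\ge2$ and large $k$, the worst-case answer is
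\[
\rho=\frac{2}{1+\sqrt{(d-c)/(1-c)}} .
\]
The Monte Carlo End Point method reaches any smaller fraction with $O(1/\pi_k)$ runs, where $\pi_k$ is the $k$th largest value. Any larger fraction costs every randomized algorithm $\Omega(n)$ queries on graphs with $n\gg k$ nodes. The same constant is exact for unweighted graphs when $c=p/q$ is rational and $d\ge p$. For $d=2$ and $c=0.2$ it equals $80\%$. For fixed $c$ and large $d$ it has order $d^{-1/2}$, whereas the worst-case fraction has order $d^{-(1+c)/2}(\log d)^{c/2}$ for the Monte Carlo Complete Path method and order $d^{-1}$ for the best deterministic sublinear method.
\end{abstract}

\noindent\textbf{Key-words:} Personalized PageRank, Monte Carlo Methods, Top-$k$ Precision, Query Complexity

\section{Introduction}

Personalized PageRank \cite{H02} measures how close each node of a graph is to a seed node. It is used in Web search, recommendation and local graph partitioning \cite{ACL06}, and frequently only the set of $k$ nodes with the largest values, the top-$k$ basket, is needed. Avrachenkov, Litvak, Nemirovsky, Smirnova and Sokol \cite{ALNSS10} studied two Monte Carlo methods for this task, End Point and Complete Path (see also \cite{FRCS05,ALNO07}). They proposed to tolerate a few wrong nodes and reported an ``80/20 rule'': most of the basket appears early, and the remainder is expensive. Their explanation \cite[Theorem 5.1]{ALNSS10} assumes that the basket is separated from the other nodes by a gap.

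Later guarantees either depend on a gap or change the goal. TopPPR \cite{TopPPR} returns any prescribed fraction of the basket, with a running time bound that depends on a gap between PageRank values. FORA \cite{FORA} guarantees that the returned nodes have nearly the right values, which does not bound the number of wrong nodes. In the related problem of ranking from comparisons, the bounds for top-$k$ recovery with errors are also expressed through gaps \cite{SW,HSRW}. On the negative side, there are lower bounds for estimating PageRank values \cite{BM08,BJTWY,JLLX} and for ordering given nodes without any error \cite{BPP}. To our knowledge, it was not known whether a sublinear algorithm can guarantee any fixed fraction of the basket without a gap, nor what the largest such fraction is. We determine it by combining two observations.

\medskip
\noindent\textbf{Observation 1:} Bounded out-degree limits the number of ties. If $a$ nodes lie above some level, then at most about $Da$ nodes lie at that level or above it, where $D=(d-c)/(1-c)$, $d$ bounds the out-degree and $c$ is the damping factor.

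\medskip
\noindent\textbf{Observation 2:} The order of nearly tied nodes can be decided by a remote part of the graph. A fast algorithm can then only guess, and in the worst case it should give all these nodes the same chance.

\medskip
The End Point method does give tied nodes the same chance. We prove that, for large $k$, it finds a fraction arbitrarily close to $\rho=2/(1+\sqrt D)$ of the basket with $O(1/\pi_k)$ runs, where $\pi_k$ is the $k$th largest value (Theorem~\ref{th:ep}). Our main result is that this fraction cannot be improved (Theorem~\ref{th:lb}). To exceed it, any algorithm needs $\Omega(n)$ queries, even with backward links and access to arbitrary nodes. A crawler that follows forward links must read all nodes except a number independent of $n$. The lower bound holds for weighted graphs with any $c$ and $d\ge2$, and for unweighted graphs if moreover $c=p/q$ and $d\ge p$. In the same cases we obtain the exact trade-off when more than $k$ nodes may be returned.

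Two natural candidates for improving End Point turn out to be worse in this respect when $d$ is large. Complete Path, which is the preferred method in \cite{ALNSS10}, favours those tied nodes whose estimates have a large variance. With loops allowed, its worst-case fraction has order $d^{-(1+c)/2}(\log d)^{c/2}$ instead of $d^{-1/2}$ (Theorem~\ref{th:cp}). Deterministic sublinear methods reach only order $d^{-1}$ (Theorem~\ref{th:det}).

These are worst-case statements about directed graphs with $n\gg k\gg1$. They concern the number of wrong nodes, whose values may be very close to the right ones. We show that End Point is optimal in the fraction it attains, and make no claim that its cost $O(1/\pi_k)$ is optimal.

\section{Monte Carlo methods and the query model}

A \emph{weighted graph} on $n$ nodes is a stochastic matrix $P$, with a link $u\to v$ of weight $P_{uv}$ whenever $P_{uv}>0$. Loops are allowed. The graph is \emph{unweighted} if the links leaving each node have equal weights. In our constructions the weights are equal unless we say otherwise. For a seed $s$ and $c\in(0,1)$, the Personalized PageRank $\pi$ is the unique solution of
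\begin{equation}\label{eq:bal}
\pi_v=(1-c)\one\{v=s\}+\sum_u c\,\pi_uP_{uv}.
\end{equation}
We call $\pi_v$ the \emph{value} of $v$ and $c\pi_uP_{uv}$ the \emph{flow} on the link $u\to v$.

In the analysis we number the nodes so that $\pi_1\ge\dots\ge\pi_n$, with ties broken in any fixed way, and we assume $\pi_k>0$. The \emph{top-$k$ basket} is $T=\{1,\dots,k\}$. An algorithm returns a set $S$ of $K<n$ nodes, where $K=k$ unless stated otherwise. We write $M=|S\cap T|$.

\begin{definition}[\cite{ALNSS10}]
A set $S$ of $k$ nodes is a \emph{relaxation-$l$} top-$k$ basket if $M\ge k-l$.
\end{definition}

A \emph{run} starts at $s$. At each step it stops with probability $1-c$ and otherwise moves according to $P$. It ends at $v$ with probability $\pi_v$, and its number $N_v$ of visits to $v$ has mean $\pi_v/(1-c)$. The two methods of \cite{ALNSS10} are the following.

\begin{algo}[MC End Point]
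Perform $m$ independent runs and let $L_v$ be the number that end at $v$. Return the $K$ nodes with the largest $L_v$, breaking ties uniformly at random.
\end{algo}

\begin{algo}[MC Complete Path]
Do the same with $L_v$ replaced by the total number $X_v$ of visits to $v$.
\end{algo}

We compare them with all algorithms in the following model.

\begin{definition}
An algorithm knows the parameters, the seed and the set of nodes. A \emph{query} names any node and returns its outgoing and incoming links with their weights. A \emph{crawler} is an algorithm that receives only the outgoing links, and that queries only the seed and nodes appearing in earlier answers.
\end{definition}

Both Monte Carlo methods are crawlers, and they make at most $m/(1-c)$ queries on average.

Throughout the paper all out-degrees are at most $d$, where $d\ge2$. Constants in $O(\cdot)$ depend only on $c$ and $d$. We put
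\[
D=\frac{d-c}{1-c},\qquad \rho=\frac{2}{1+\sqrt D},\qquad
F(k,K)=k-\frac{(\sqrt{Dk}-\sqrt K)^2}{D-1}\quad(k\le K\le Dk).
\]
Thus $F(k,k)=\rho k$ and $F(k,Dk)=k$. For every $a>0$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
a+\frac{(k-a)(K-a)}{(D-1)a}=\frac{Da+kK/a-k-K}{D-1}\ \ge\ F(k,K),
\end{equation}
with equality at $a=\sqrt{kK/D}$.

\bigskip
\noindent\textbf{Illustrating example:}
Take $d=2$ and $c=0.2$, one of the damping factors used for name disambiguation in \cite{ALNSS10}. Then $D=9/4$ and $\rho=4/5$. Let the seed be the root of a complete binary tree of height 10, with links directed away from the root. Split the 1024 leaves into groups of four. The leaves of each group link to one extra node, whose only link is a loop. If a leaf has value $\theta$, then an extra node has value $4c\theta/(1-c)=\theta$. So 1023 nodes lie above $\theta$ and 1280 nodes are tied at $\theta$. For $k=1535$ the basket contains 512 of the tied nodes. A uniform guess among them gives $\E M=1023+512^2/1280=1227.8$, which is $79.99\%$ of $k$. We shall see that this is asymptotically the worst case.

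\section{Solution relaxation without a gap}

\subsection{Estimation of the number of ties}

We first make Observation 1 precise.

\begin{lemma}\label{lem:tail}
Let $\theta>0$, $A=\{v:\pi_v>\theta\}$ and $a=|A|$. Then
\[
\sum_{v\notin A}\pi_v\le\theta\,\frac{(d-1)a+1}{1-c}=\theta\Bigl((D-1)a+\frac1{1-c}\Bigr).
\]
\end{lemma}

\begin{proof}
Regard the first term of \eqref{eq:bal} as the flow on one more link into $s$, and truncate every flow at $\theta$. The truncated flows into $v$ add up to at least $\min(\pi_v,\theta)$. The truncated flows out of $v$ add up to at most $d\theta$, and also to at most $c\pi_v$. Summing over all nodes, we get
\[
\theta a+\sum_{v\notin A}\pi_v\le\theta+d\theta a+c\sum_{v\notin A}\pi_v .\qedhere
\]
\end{proof}

\subsection{Guarantee for MC End Point}

\begin{theorem}\label{th:ep}
There is $C=C(c,d)$ such that, for every weighted graph of out-degree at most $d$, all $k\le K\le Dk$ and all $\eta\in(0,1)$, MC End Point satisfies
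\[
M\ge F(k,K)-C\Bigl(k\,(m\pi_k)^{-1/3}+\sqrt{k/\eta}\Bigr)
\]
with probability at least $1-\eta$.
\end{theorem}

\begin{proof}
Put $y=m\pi_k$. We may assume that $y$ and $k$ exceed a large constant, since otherwise the bound is trivial for a suitable $C$.

\emph{Reduction to a fixed threshold.} Let $Z_v=L_v+U_v$, where the $U_v$ are independent and uniform on $(0,1)$. We may take $S$ to be the $K$ nodes with the largest $Z_v$. By continuity there is $\tau>0$ for which the numbers $\psi_v=\Prob\{Z_v>\tau\}$ add up to $K$. Since $L_v$ is binomial with parameters $m$ and $\pi_v$,
\begin{equation}\label{eq:mono}
\psi_1\ge\psi_2\ge\dots\ge\psi_n .
\end{equation}
Let $S'=\{v:Z_v>\tau\}$. One of the sets $S,S'$ contains the other, so $M\ge|S'\cap T|-\bigl||S'|-K\bigr|$. Nondecreasing functions of two distinct coordinates of a multinomial vector have nonpositive covariance \cite{JP83}. Hence both $|S'|$ and $|S'\cap T|$ have variance at most $K$. By Chebyshev's inequality, with probability at least $1-\eta$,
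\[
M\ge\sum_{v\in T}\psi_v-2\sqrt{2K/\eta}.
\]
It remains to prove that
\begin{equation}\label{eq:goal}
\sum_{v\in T}\psi_v\ge F(k,K)-O(ky^{-1/3}+1).
\end{equation}
If $\tau<y/2$, Chebyshev's inequality gives $\psi_v\ge1-4/y$ on $T$, and \eqref{eq:goal} follows from $F(k,K)\le k$. So let $\tau\ge y/2$, and put $\varepsilon=\tau^{-1/3}=O(y^{-1/3})$.

\emph{Nodes far from the threshold.} Define
\[
A=\{v:m\pi_v>(1+\varepsilon)\tau\},\qquad B=\{v:|m\pi_v-\tau|\le\varepsilon\tau\},\qquad a=|A|.
\]
For $v\in A$ we have
\[
1-\psi_v\le\frac{m\pi_v}{(m\pi_v-\tau)^2}\le\frac{1+\varepsilon}{\varepsilon^2\tau}\le2\varepsilon .
\]
This proves \eqref{eq:goal} if $a\ge k$, so let $a<k$. Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:mass}
\sum_{v\notin A}\frac{m\pi_v}{\tau}\le(1+\varepsilon)\Bigl((D-1)a+\frac1{1-c}\Bigr).
\end{equation}
For $v\notin A\cup B$ we have
\[
\psi_v\le\Prob\{L_v>\tau-1\}\le\frac{m\pi_v}{(\varepsilon\tau-1)^2}\le4\varepsilon\,\frac{m\pi_v}{\tau}.
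\]
By \eqref{eq:mass} these probabilities add up to $O(\varepsilon k)$. Using \eqref{eq:mass} once more to bound $|B|$, we obtain
\begin{equation}\label{eq:B}
K-a-O(\varepsilon k)\le\sum_{v\in B}\psi_v\le|B|\le(D-1)a+O(\varepsilon k+1).
\end{equation}

\emph{Nodes near the threshold.} Let $b=\max(|B|,K-a)$. By \eqref{eq:B} we have $b\le(D-1)a+O(\varepsilon k+1)$, and also $a\ge k/(2D)$. The nodes $a+1,\dots,a+b$ include $B$, and the first $k-a$ of them belong to $T$. By \eqref{eq:mono} these $k-a$ nodes carry at least the share $(k-a)/b$ of $\psi_{a+1}+\dots+\psi_{a+b}$. Therefore
\[
\sum_{v\in T}\psi_v\ge a+\frac{(k-a)(K-a)}{b}-O(\varepsilon k)
\ge a+\frac{(k-a)(K-a)}{(D-1)a}-O(\varepsilon k+1),
\]
and \eqref{eq:amgm} gives \eqref{eq:goal}.
\end{proof}

Lemma~\ref{lem:tail} uses only the degrees of the nodes of $A$, and we applied it with $A\subset T$. Hence Theorem~\ref{th:ep} needs the degree bound only for the nodes of the basket.

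\bigskip
\noindent\textbf{Illustrating example (cont.):}
In our graph Lemma~\ref{lem:tail} holds with equality, because $(1023+1)/0.8=1280$. Theorem~\ref{th:ep} says that on every graph with $d=2$ and $c=0.2$, MC End Point finds at least $80\%$ of the basket in the limit of large $k$ and $m\pi_k$. If it may return $1.44k$ nodes, the guarantee becomes $92.8\%$. With $2.25k$ nodes it misses only a vanishing fraction.

\section{Lower bound based on a hidden order}

We now show that no sublinear algorithm improves on $F(k,K)$. We treat two classes of graphs:
\begin{itemize}
\item[(W)] weighted graphs of out-degree at most $d$, for any $c\in(0,1)$ and $d\ge2$;
\item[(U)] unweighted graphs of out-degree at most $d$, for $c=p/q$ with positive integers $p<q$, and $d\ge\max(p,2)$.
\end{itemize}
Letting an unexplored part of the graph decide the answer is the usual approach to local PageRank lower bounds \cite{BM08,BPP}, and the needle-in-a-haystack argument below is standard. The new ingredient is a family of ties that is extremal for Lemma~\ref{lem:tail} and can be broken in a symmetric way.

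\subsection{Construction}

A \emph{core} is a graph with an entry node, a node $\omega$ whose only link is a loop, $G$ marked nodes called \emph{ports}, and disjoint sets $B_1,\dots,B_G$ of $b_0$ nodes each. We complete it as follows.
\begin{enumerate}
\item A path of $\nu+1$ nodes, the \emph{stem}, starts at $s$. Its last node links to the entry of the core and to the first node of a \emph{delay} path of $\lambda$ nodes.
\item The delay path leads to the root of a complete binary \emph{hiding tree} with $2^t$ leaves. Each leaf links to its own \emph{relay} node.
\item Each port is assigned $\Lambda=\lfloor2^t/G\rfloor$ leaves, whose relays link to that port. The remaining relays link to $\omega$.
\item A set $J\subset\{1,\dots,G\}$ is chosen. For each $i\notin J$, one leaf assigned to port $i$ receives a loop as a second link. We call this leaf a \emph{needle}.
\end{enumerate}
Omitting step 4 gives the \emph{needle-free graph}. A needle changes the answers to only two queries, those at the needle and at its relay.

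The \emph{base value} of a node of the stem, the delay path or the core is its value when the flows out of the relays are deleted from \eqref{eq:bal}. All our cores have the following property.
\begin{itemize}
\item[(P)] The nodes of $B_1\cup\dots\cup B_G$ have the same base value $\theta>0$, and no other core node has this base value. An additional flow $f$ into port $i$ raises every value in $B_i$ by $\chi f$, where $\chi>0$ does not depend on $i$. It does not affect $B_j$ for $j\ne i$.
\end{itemize}
Let $H$ be the set of nodes with base value above $\theta$. Let $\lambda_0$ be the least $\lambda\ge1$ for which the root of the hiding tree has value below $\theta/2$. For $\lambda\ge\lambda_0$, neither $\theta$ nor $H$ depends on $\lambda$ or $t$.

\begin{lemma}\label{lem:hide}
Assume (P), and let $|J|=w<G$ and $k=|H|+wb_0$. For all sufficiently large $t$ and all $\lambda\ge\lambda_0$, we have $\pi_k>\pi_{k+1}>\theta$ and
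\[
T=H\cup\bigcup_{i\in J}B_i .
\]
If $\lambda=\lambda_0$, then also $\Lambda\ge n/(8G)$ and $\pi_k-\pi_{k+1}\ge n^{-\log_2(4/c)}$.
\end{lemma}

\begin{proof}
Let $f$ be the flow out of the relay of an ordinary leaf. An ordinary leaf passes on the fraction $c$ of the flow from its parent. A needle passes on the fraction $(c/2)/(1-c/2)=c/(2-c)$. Hence the nodes of $B_i$ have value
\[
\theta_+=\theta+\chi\Lambda f\quad(i\in J),\qquad
\theta_-=\theta_+-\chi f\,\frac{1-c}{2-c}>\theta\quad(i\notin J).
\]
The relays emit a total flow of at most $c^t$, so every base value is within $c^t/(1-c)$ of the true value. The nodes of the hiding tree and the relays have values below $\theta$, because a loop at a leaf less than doubles its value. Thus, for large $t$, the nodes of $H$ lie above $\theta_+$, and all nodes outside $H$ and the sets $B_i$ have value at most $\theta$. This identifies $T$ and gives $\pi_k\ge\theta_+$ and $\pi_{k+1}=\theta_-$.

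For $\lambda=\lambda_0$, both $n-3\cdot2^t$ and $(\theta_+-\theta_-)/(c/2)^t$ are independent of $t$. Since $(c/2)^t\ge n^{-\log_2(2/c)}$, the last two claims hold for large $t$.
\end{proof}

A \emph{standard core} has the following shape. The entry is the root of a complete binary tree with more than $G$ and at most $2G$ leaves. Of these leaves, $G$ link to the $G$ ports and the others link to $\omega$. Port $i$ is the root of its own complete $d$-ary tree of height $h\ge1$, which has
\[
a_0=\frac{d^h-1}{d-1}
\]
inner nodes. The links out of its leaves and the set $B_i$ will be specified in each application. We shall always have $1\le b_0=O(a_0)$, and the core nodes in $H$ will be $\omega$, the nodes of the binary tree, and the $Ga_0$ inner nodes. The next lemma fits such a core to any large $k$.

\begin{lemma}\label{lem:size}
Fix $\xi>0$ and an integer $G_0\ge3$. For all sufficiently large $k$ and every $a^*\in[\xi k,k]$, there are integers $h,G,\nu,w$ such that $G\le(d+1)G_0$, $a_0\le a^*/G_0$, and
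\[
k=|H|+wb_0,\qquad Ga_0=a^*+O(a^*/G_0),\qquad |H|=a^*+O(a^*/G_0).
\]
Moreover, $h\to\infty$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Take the largest $h$ with $a_0\le a^*/G_0$. Then $a^*/a_0<(d+1)G_0$. Put $G=\lfloor a^*/a_0\rfloor-1$, so that $a^*-2a_0<Ga_0\le a^*-a_0$. Since $G$ is bounded, $\lambda_0$ grows at most linearly in $h$. Hence for $\nu=0$ the set $H$ has size $H_0=Ga_0+o(a_0)\le a^*\le k$.

One more stem node multiplies all the old values by $c$ and adds exactly one node to $H$. It therefore suffices to write $k-H_0=wb_0+\nu$ with $w\ge0$ and $0\le\nu<b_0$.
\end{proof}

\subsection{Optimality of MC End Point}

\begin{theorem}\label{th:lb}
Consider class (W) or class (U). For every $\eta>0$ there are $\gamma>0$ and $k_0$ such that the following holds whenever $k\ge k_0$ and $k\le K\le Dk$. There are $\delta>0$ and $n_0$, both independent of $n$, such that:
\begin{itemize}
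\item[(i)] For infinitely many $n$, if a randomized algorithm makes at most $\gamma n$ queries in expectation on each $n$-node graph of the class, then on one of these graphs
\begin{equation}\label{eq:lb}
\Prob\{M>F(k,K)+\eta k\}\le\eta .
\end{equation}
This graph has $\pi_k\ge\delta$ and $\pi_k-\pi_{k+1}\ge n^{-\log_2(4/c)}$.
\item[(ii)] For all large $n$, every randomized crawler that makes at most $n-n_0$ queries satisfies \eqref{eq:lb} on some $n$-node graph of the class with $\pi_k\ge\delta$ and $\pi_k>\pi_{k+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The ties.} We use a standard core. The set $B_i$ consists of the $d^h$ leaves of the $i$th $d$-ary tree and of $e$ extra nodes. Its nodes link only to these extra nodes and to $\omega$. We arrange that the links into each extra node have total weight $1/c$.

In class (U), form $\lfloor d^h/(q-p)\rfloor$ disjoint cells of $q-p$ leaves, and add $p$ extra nodes to each cell. All $q$ nodes of a cell link to its $p$ extra nodes, each of which thus receives weight $q/p$. Leftover leaves link to $\omega$.

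In class (W), let $e=\lfloor cd^h/(1-c)\rfloor$, so that $e/c\le d^h+e$. Cut the interval $[0,d^h+e]$ into unit intervals, one for each node of $B_i$. Cut it a second time into $e$ intervals of length $1/c$, one for each extra node, and a final piece for $\omega$. The weight of $u\to v$ is the length of the overlap between the first interval of $u$ and the second interval of $v$. Since $1/c>1$, each node gets at most two links.

In both cases the leaves of one tree share a value, which is $(c/d)^h$ times the value of the port. Giving the extra nodes this same value satisfies their equations \eqref{eq:bal}, whose solution is unique. All other core nodes have larger base values. Thus (P) holds. As $h\to\infty$ we have $b_0\sim d^h/(1-c)$, so $b_0/a_0\to D-1$.

\emph{The parameters.} Apply Lemma~\ref{lem:size} with $a^*=\sqrt{kK/D}\in[k/\sqrt D,k]$ and a large $G_0$. For large $k$ we have $Gb_0=(D-1)a^*+O(k/G_0)$ and $wb_0=k-a^*+O(k/G_0)$. Hence
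\begin{equation}\label{eq:wG}
\frac wG=\frac{k-a^*}{(D-1)a^*}+O(1/G_0).
\end{equation}
The main term is at most $1/(1+\sqrt D)$, so $w<G$. Put $\delta=\theta$. Choose $J$ uniformly among the sets of size $w$, and choose each needle uniformly among the leaves of its port. By averaging, it suffices to prove \eqref{eq:lb} for this random graph.

\emph{An answer that does not depend on $J$.} Fix any set $S_0$ of $K$ nodes. By Lemma~\ref{lem:hide},
\[
|S_0\cap T|=|S_0\cap H|+\sum_{i=1}^G\one\{i\in J\}\,|S_0\cap B_i| .
\]
The mean is at most $|H|+(w/G)(K-|H|)$. By \eqref{eq:wG} and the equality case of \eqref{eq:amgm}, this equals $F(k,K)+O(k/G_0)$. The indicators have nonpositive covariances, so the variance is at most
\[
\sum_i|S_0\cap B_i|^2\le b_0K=O(k^2/G_0).
\]
By Chebyshev's inequality we can choose $G_0=G_0(c,d,\eta)$ so that
\begin{equation}\label{eq:fixed}
\Prob\{|S_0\cap T|>F(k,K)+\eta k\}\le\eta/2 .
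\end{equation}

\emph{Proof of (i).} Take $\lambda=\lambda_0$ and any large $t$. Fix the random bits of the algorithm and run it on the needle-free graph, where it makes $Q$ queries and returns a set $S_0$. On the random graph the execution is the same, unless one of these $Q$ queries names a needle or its relay. This has probability at most $Q/\Lambda\le8GQ/n$. Averaged over the random bits, the probability is at most $8G\gamma$, which is at most $\eta/2$ for $\gamma=\eta/(16(d+1)G_0)$. Together with \eqref{eq:fixed} this gives \eqref{eq:lb}.

\emph{Proof of (ii).} Fix a large $t$ and let $\lambda$ grow. Then $n=\lambda+n_0$ with $n_0$ fixed. A crawler with at most $\lambda$ queries cannot query any node of the hiding tree. Its answer is therefore independent of $J$, and \eqref{eq:fixed} applies.
\end{proof}

For $K=k$, Theorems~\ref{th:ep} and~\ref{th:lb} give a sharp threshold for the relaxation.

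\begin{corollary}
Consider class (W) or (U), fix $\alpha,\eta\in(0,1)$, let $k$ be sufficiently large, and put $l=\lfloor\alpha k\rfloor$.
\begin{itemize}
\item[(i)] If $\alpha>1-\rho$, then MC End Point with $m\ge C(c,d,\alpha)/\pi_k$ runs returns a relaxation-$l$ top-$k$ basket with probability at least $1-\eta$.
\item[(ii)] If $\alpha<1-\rho$, then no algorithm with $o(n)$ queries returns one with probability above $\eta$ on every graph of the class.
\end{itemize}
\end{corollary}

For unweighted graphs outside case (U) we do not determine the exact constant. The proof of Theorem~\ref{th:lb} with no extra nodes, and with all leaves linking to $\omega$, works for every $c$ with $D$ replaced by $d$. So the constant lies between $2/(1+\sqrt D)$ and $2/(1+\sqrt d)$.

\bigskip
\noindent\textbf{Illustrating example (cont.):}
Our groups of four leaves with one extra node are the cells for $p/q=1/5$. For these parameters and a fixed large $k$, $79\%$ of the basket costs $O(1/\pi_k)$ runs. To guarantee $81\%$, a crawler must read all but a bounded number of nodes of an arbitrarily large graph. In general, $\rho\ge0.8$ is equivalent to $4d+5c\le9$. Thus in classes (W) and (U) the figure of $80\%$ is a worst-case guarantee, in the limit, exactly when $d=2$ and $c\le0.2$.

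\section{Variance based comparison with MC Complete Path}

Property \eqref{eq:mono} holds because the law of $L_v$ depends on $v$ only through $\pi_v$. The law of $X_v$ also depends on the probability of returning to $v$. The comparison in \cite[Section 3]{ALNSS10} neglects returns and finds that Complete Path needs about $1-c$ times as many runs as End Point. Among tied nodes, however, the returns decide which nodes are selected.

Put $R=(1+c)/(1-c)$ and $\zeta_v=\E N_v=\pi_v/(1-c)$. Let $N(U)$ be the number of visits of one run to a set $U$. After any visit a run makes on average $c/(1-c)$ further steps. Counting pairs of visits, we get
\begin{equation}\label{eq:second}
\E N(U)^2\le\Bigl(1+\frac{2c}{1-c}\Bigr)\E N(U)=R\,\E N(U).
\end{equation}
Together with $N_v^2\ge N_v$ this gives
\begin{equation}\label{eq:var}
\zeta_v(1-\zeta_v)\le\Var N_v\le\zeta_v(R-\zeta_v).
\end{equation}
The left bound is attained if no return to $v$ is possible. The right bound is attained if the only link of $v$ is a loop.

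Let $\bar\Phi$ be the standard normal tail function. For $d\ge5$ define $z>0$ and $x_d$ by
\begin{equation}\label{eq:xd}
d\,\bar\Phi(z)\,\bar\Phi(z/\sqrt R)=1,\qquad x_d=\bar\Phi(z).
\end{equation}
We have $\bar\Phi(z)\asymp e^{-z^2/2}/z$ for large $z$, and $1+1/R=2/(1+c)$. Hence $d\asymp z^2e^{z^2/(1+c)}$ for fixed $c$ and $d\to\infty$, and so
\[
x_d\asymp d^{-(1+c)/2}(\log d)^{c/2}.
\]

\begin{theorem}\label{th:cp}
Fix $c\in(0,1)$. There are $\kappa_1,\kappa_2>0$ and $d_0$, depending only on $c$, such that for $d\ge d_0$ MC Complete Path has the following properties.
\begin{itemize}
\item[(i)] There is $C=C(c,d)$ such that $\E M\ge\kappa_1x_dk$ on every weighted graph of out-degree at most $d$, provided $k\ge C$ and $m\pi_k\ge C$.
\item[(ii)] For every large $k$ there is $\delta>0$ such that, for every large $m$, some graph of out-degree at most $d$ with $\pi_k\ge\delta$ and $\pi_k>\pi_{k+1}$ has $\E M\le\kappa_2x_dk$. If $c$ is rational, this graph can be taken unweighted.
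\end{itemize}
\end{theorem}

\begin{proof}
(i) In this part $o(1)$ tends to zero as $\min(k,m\pi_k)\to\infty$, uniformly over the graphs, with $c$ and $d$ fixed. Put $\mu_v=\E X_v=m\zeta_v$ and $\mu=\mu_k$.

For a threshold $\tau$, let $Y$ and $W$ count the nodes with $X_v>\tau$ inside and outside $T$, respectively. If $Y+W\le k$, all these nodes are returned. Otherwise only such nodes are returned. In both cases
\begin{equation}\label{eq:YW}
M\ge\min(Y,k-W).
\end{equation}
Let $A=\{v:\mu_v>2\mu\}$ and $a=|A|<k$. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:mass2}
\sum_{v\notin A}\mu_v\le\frac{2\mu(da+1)}{1-c}=O(\mu k).
\end{equation}
If $\mu_v\le\tau-\mu/2$, then $\Prob\{X_v>\tau\}\le4R\mu_v/\mu^2$ by \eqref{eq:var} and Chebyshev's inequality. By \eqref{eq:mass2}, such nodes contribute $o(k)$ to $\E W$. Put $\kappa=(1-c)/100$.

\emph{Case 1: $a\ge\kappa x_dk$.} Take $\tau=3\mu/2$. Then $\E W=o(k)$, and $\Prob\{X_v\le\tau\}\le16R/\mu_v=o(1)$ for $v\in A$. By Markov's inequality, $Y\ge a/2$ and $W\le k/2$ with probability $1-o(1)$. On this event \eqref{eq:YW} gives $M\ge\kappa x_dk/2$.

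\emph{Case 2: $a<\kappa x_dk$.} Take $\tau=\mu+z\sqrt\mu$. Consider a node with $\mu/2\le\mu_v\le2\mu$. Since $\pi_k\le1/k$, we have $\zeta_v=o(1)$. Given that $v$ is visited, $N_v$ is dominated by a geometric variable of mean $1/(1-c)$, so $\E N_v^3=O(\zeta_v)$. By \eqref{eq:var} and the Berry--Esseen theorem, the distribution function of the standardized $X_v$ is within $O(\mu^{-1/2})$ of the normal one.

By \eqref{eq:mass2}, at most $4(\kappa dx_dk+1)/(1-c)$ nodes outside $T$ have $\mu_v>\mu/2$. For each of them $X_v$ has mean at most $\mu$ and variance at most $R\mu$. So it exceeds $\tau$ with probability at most $\bar\Phi(z/\sqrt R)+o(1)\le2/(dx_d)$. Consequently
\[
\E W\le\frac{8\kappa k}{1-c}+o(k)\le\frac k8,\qquad \Prob\{W>k/2\}\le\frac14 .
\]

To bound $Y$, let $T'=T\setminus A$, which has at least $k/2$ nodes. Fix $\varepsilon>0$ with $\bar\Phi(z+\varepsilon)\ge3x_d/4$, and define
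\[
Y'=\sum_{v\in T'}\min\Bigl(1,\frac{(X_v-\tau)_+}{\varepsilon\sqrt\mu}\Bigr)\le Y .
\]
For $v\in T'$, the count $X_v$ has mean at least $\mu$ and variance at least $(1-o(1))\mu$. Hence each term of $Y'$ has mean at least $\bar\Phi(z+\varepsilon)-o(1)\ge x_d/2$, and $\E Y'\ge x_dk/4$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} gives $\Var Y'\le\sum_{i=1}^m\E(Y'-Y'_i)^2$, where $Y'_i$ is computed without the $i$th run. Deleting a run changes $Y'$ by at most its number of visits to $T'$ divided by $\varepsilon\sqrt\mu$. By \eqref{eq:second},
\[
\Var Y'\le\frac{mR\,\E N(T')}{\varepsilon^2\mu}\le\frac{2Rk}{\varepsilon^2}.
\]
Thus $Y\ge x_dk/8$ with probability $1-o(1)$. By \eqref{eq:YW}, $M\ge x_dk/8$ with probability at least $1/2$. The two cases prove (i) with $\kappa_1=\kappa/4$.

\medskip
(ii) Fix an integer $r\ge2/c$, taking $r=2q$ if $c=p/q$ is rational. Let $d$ be so large that $d\ge r$ and $8rx_d\le1$. We use a standard core. In each $d$-ary tree, form $b_0=\lfloor d^h/r\rfloor$ disjoint cells of $r$ leaves, and link the leftover leaves to $\omega$. Each cell gets one new node, its \emph{collector}, and $B_i$ is the set of collectors of the $i$th tree.
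\begin{itemize}
\item For $i\in J$, the leaves of a cell link to the collector, and the collector links to $\omega$.
\item For $i\notin J$, the only link of the collector is a loop. The leaves of the cell give it total weight $(1-c)r$ and give their remaining weight to $\omega$. For $c=p/q$ we link $2(q-p)$ leaves to the collector and the others to $\omega$, so that no weights are needed.
\end{itemize}
In both cases the value of a collector is $cr\ge2$ times that of a leaf. The parent of a leaf has $d/c>cr$ times the value of the leaf. Hence (P) holds, and $H$ is as required for a standard core and does not depend on $J$. Also, $b_0/a_0\to(d-1)/r$ as $h\to\infty$.

Apply Lemma~\ref{lem:size} with $a^*=8rx_dk$ and a large $G_0$. For large $k$ we get $|H|\le16rx_dk$ and $Gb_0\ge3dx_dk$. Since $dx_d>1$ by \eqref{eq:xd},
\[
(G-w)b_0\ge3dx_dk-k\ge2dx_dk=\frac{2k}{\bar\Phi(z/\sqrt R)} .
\]
Fix any $J$ of size $w$. The last display bounds the number of collectors with a loop from below. Take $\lambda=\lambda_0$ and $\delta=\theta$. For each $m$, take $t$ so large that Lemma~\ref{lem:hide} applies and $mc^t\le1/m$. Then $T$ consists of $H$ and the collectors without a loop.

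With probability at least $1-1/m$ no run reaches a relay. So, as $m\to\infty$, we may count visits to collectors as if runs were stopped on entering the delay path. For such runs the law of the visits does not depend on $t$. Each collector has mean $\zeta=\theta/(1-c)=O(1/k)$, and a run never visits two different collectors. By the multivariate central limit theorem, the variables $(X_v-m\zeta)/\sqrt{m\zeta}$ converge jointly to centred normal variables with covariances $-\zeta$. Their variance is $R-\zeta$ for collectors with a loop and $1-\zeta$ for the others.

In the limit, let $W$ be the number of collectors with a loop whose variable exceeds $z$. For large $k$ we have $\E W\ge3k/2$. Two jointly normal variables with negative covariance both exceed given levels with probability at most the product of the two probabilities \cite{S62}. Hence $\Var W\le\E W$ and $\Prob\{W<k\}\le6/k$. When $W\ge k$, a collector in $T$ can be returned only if its variable exceeds $z$, which has probability at most $\bar\Phi(z)=x_d$. Therefore
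\[
\limsup_{m\to\infty}\E M\le|H|+x_dk+6 .
\]
This proves (ii) with $\kappa_2=16r+2$.
\end{proof}

The graph in (ii) has to depend on $m$, since on a fixed graph with $\pi_k>\pi_{k+1}$ both methods eventually find the whole basket. On the same graph and with the same runs, MC End Point finds a fraction of order at least $d^{-1/2}$, by Theorem~\ref{th:ep}. The exponent $(1+c)/2$ relies on nodes whose only link is a loop. Such nodes arise, for instance, when dangling nodes are given loops.

\bigskip
\noindent\textbf{Illustrating example (cont.):}
Here $R=1.5$. MC End Point, once it has found the inner nodes, returns each tied node with probability $0.4$. For MC Complete Path, the normal approximation suggests about $0.415$ for an extra node and $0.396$ for a leaf. This bias is slight for $d=2$. For large $d$ only a small share of the tied nodes is returned, so the selection takes place in the tail of the normal law, where the variance matters much more.

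\section{Application to deterministic methods}

Finally we apply Lemmas~\ref{lem:tail} and~\ref{lem:hide} to deterministic algorithms, such as truncated power iteration and the push method \cite{ACL06}.

\begin{theorem}\label{th:det}
Let $c\in(0,1)$ and $d\ge2$.
\begin{itemize}
\item[(i)] Given $0<\delta\le\pi_k$ and $\varepsilon\in(0,1/2)$, a deterministic crawler with a number of queries independent of $n$ achieves $M\ge2k/(D+1)-O(\varepsilon k+1)$ on every weighted graph of out-degree at most $d$.
\item[(ii)] For every $\eta>0$ there is $\gamma>0$ such that the following holds for infinitely many $k$ and, given $k$, for infinitely many $n$. Every deterministic algorithm with at most $\gamma n$ queries has $M\le(2/(d+1)+\eta)k$ on some unweighted $n$-node graph of out-degree at most $d$. In this graph $\pi_k>\pi_{k+1}$, and $\pi_k$ is bounded away from zero independently of $n$.
\end{itemize}
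\end{theorem}

\begin{proof}
(i) Take the least $j$ with $c^j\le\varepsilon\delta$, and compute $\hat\pi_v=(1-c)\sum_{i<j}c^i(P^i)_{sv}$ with at most $d^j$ queries. Then $\pi_v-\varepsilon\pi_k\le\hat\pi_v\le\pi_v$. Return the $k$ nodes with the largest $\hat\pi_v$.

Let $A=\{v:\pi_v>(1+\varepsilon)\pi_k\}$. Its nodes have $\hat\pi_v>\pi_k$, and fewer than $k$ nodes have this property. So $A\subset S\cap T$. Every node of $T$ has $\hat\pi_v\ge(1-\varepsilon)\pi_k$, and hence every node of $S\cup T$ has $\pi_v\ge(1-\varepsilon)\pi_k$. By Lemma~\ref{lem:tail},
\[
2k-M=|S\cup T|\le D|A|+O(\varepsilon k+1)\le DM+O(\varepsilon k+1).
\]

(ii) Let the core be a complete $d$-ary tree of height $h$, rooted at the entry. Its $G=d^h$ leaves are the ports and link to $\omega$, and $B_i$ consists of port $i$ alone. For large $h$, property (P) holds. With $\nu=0$ and $\lambda=\lambda_0$ we have $|H|=G/(d-1)+O(h)$. Put $w=\lfloor G/2\rfloor$ and $k=|H|+w$. Then $k\ge G/2$, and $|H|/k\to2/(d+1)$ as $h\to\infty$.

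Take $t$ large and $\gamma=\min(\eta,1)/32$. Run the algorithm on the needle-free graph and let $S_0$ be its answer. Call a port \emph{exhausted} if, for each leaf assigned to it, the leaf or its relay was queried. There are at most $\gamma n/\Lambda\le8\gamma G\le w$ exhausted ports. Form a set $J$ of $w$ ports by taking first the exhausted ports, then ports outside $S_0$, and then any others. For each port outside $J$, put the needle at a leaf for which neither the leaf nor its relay was queried. The algorithm still returns $S_0$.

The number of ports outside $S_0$ is at least $G-k+|S_0\cap H|\ge w-|H\setminus S_0|$. If $J$ contains all of them, then $|J\cap S_0|\le|H\setminus S_0|$. Otherwise $J\cap S_0$ contains only exhausted ports. In both cases Lemma~\ref{lem:hide} gives
\[
M\le|H|+8\gamma G\le|H|+\eta k/2,
\]
which proves the claim for large $h$.
\end{proof}

For fixed $c$ both bounds have order $1/d$. The upper bound $2/(d+1)$ is smaller than $\rho$ as soon as $d>c/(1-c)$. In that range no deterministic sublinear algorithm matches the guarantee of MC End Point.

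\bigskip
\noindent\textbf{Illustrating example (cont.):}
Table~\ref{tab} gives the limits for our parameters and for two other choices. All three belong to case (U).

\begin{table}[ht]
\centering
\caption{Worst-case fraction of the basket found in sublinear time, for large $k$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$c$ & $d$ & Optimum $\rho$, attained by MC End Point & Deterministic methods\\
\hline
$0.2$ & $2$ & $4/5$ & between $8/13$ and $2/3$\\
$0.2$ & $10$ & $4/9$ & between $8/53$ and $2/11$\\
$0.85$ & $19$ & $1/6$ & between $1/61$ and $1/10$\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{ACL06} R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. \emph{Proc. FOCS}, 2006.

\bibitem{ALNO07} K. Avrachenkov, N. Litvak, D. Nemirovsky and N. Osipova. Monte Carlo methods in PageRank computation: When one iteration is sufficient. \emph{SIAM J. Numer. Anal.} 45, 2007.

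\bibitem{ALNSS10} K. Avrachenkov, N. Litvak, D. Nemirovsky, E. Smirnova and M. Sokol. Monte Carlo methods for top-k Personalized PageRank lists and name disambiguation. INRIA Research Report 7367, arXiv:1008.3775, 2010.

\bibitem{BM08} Z. Bar-Yossef and L.-T. Mashiach. Local approximation of PageRank and reverse PageRank. \emph{Proc. CIKM}, 2008.

\bibitem{BJTWY} C. Bertram, M. V. Jensen, M. Thorup, H. Wang and S. Yan. Estimating random-walk probabilities in directed graphs. arXiv:2504.16481, 2025.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BPP} M. Bressan, E. Peserico and L. Pretto. The power of local information in PageRank. arXiv:1604.00202, 2016.

\bibitem{FRCS05} D. Fogaras, B. R\'acz, K. Csalog\'any and T. Sarl\'os. Towards scaling fully personalized PageRank: Algorithms, lower bounds, and experiments. \emph{Internet Mathematics} 2, 2005.

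\bibitem{H02} T. Haveliwala. Topic-sensitive PageRank. \emph{Proc. WWW}, 2002.

\bibitem{HSRW} R. Heckel, M. Simchowitz, K. Ramchandran and M. J. Wainwright. Approximate ranking from pairwise comparisons. arXiv:1801.01253, 2018.

\bibitem{JLLX} X. Jiang, H. Liu, S. Luo and X. Xiao. Near-optimality for single-source Personalized PageRank. \emph{Proc. ACM Manag. Data} 4(2), 2026. arXiv:2507.14462.

\bibitem{JP83} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.

\bibitem{SW} N. B. Shah and M. J. Wainwright. Simple, robust and optimal ranking from pairwise comparisons. arXiv:1512.08949, 2015.

\bibitem{S62} D. Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 1962.

\bibitem{FORA} S. Wang, R. Yang, R. Wang, X. Xiao, Z. Wei, W. Lin, Y. Yang and N. Tang. Efficient algorithms for approximate single-source Personalized PageRank queries. \emph{ACM Trans. Database Syst.} 44, 2019. arXiv:1908.10583.

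\bibitem{TopPPR} Z. Wei, X. He, X. Xiao, S. Wang, S. Shang and J.-R. Wen. TopPPR: Top-k Personalized PageRank queries with precision guarantees on large graphs. \emph{Proc. SIGMOD}, 2018.

\end{thebibliography}

\end{document}
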